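# $H_\infty$ optimality and global convergence of a heuristic dynamic programming control design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a widely used form of Action-Dependent Heuristic Dynamic Programming (ADHDP), the cost-to-go starts one step after the current action. Stability studies of this design measure the distance to its optimal weights, but do not identify the controller that those weights implement. We identify it for linear plants with quadratic utility. For every stabilizable single-input plant that is unstable after discounting, it is the unique $H_\infty$-optimal state feedback against actuator disturbances, and it differs from the linear quadratic regulator. Value iteration converges to it globally and geometrically, with no disturbance player and no search over the attenuation level. The iteration is not monotone, and the proof rests on an exact identity for a log-determinant Lyapunov function. The results extend to stable plants above an explicit threshold and, with a weighted disturbance norm, to a class of multi-input plants. The threshold is sharp: below it, a controllable single-input plant with $m$ states can have $2^m-1$ different sets of optimal weights, and never more.

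## 1. Introduction

Adaptive Dynamic Programming learns a controller by training two components against each other. A critic estimates the future cost, and an action component lowers that estimate. In the action-dependent designs (White & Sofge, 1992) the critic receives the action as an input, so no plant model is needed. When the critic includes the utility of the current action, the design is a form of $Q$-learning. For linear plants with quadratic utility it then leads to the linear quadratic regulator (LQR) (Bradtke, Ydstie & Barto, 1994; Landelius, 1997).

Another convention, used by Si & Wang (2001), starts the cost-to-go at the next time step. Sokolov, Kozma, Werbos & Werbos (2015) adopt it in their extension of the boundedness analysis of Liu, Sun, Si, Guo & Mei (2012). They define optimal weights as minimizers of the critic and action errors, and study the deviation from these weights. In a linear example they report a controller very close to the LQR.

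We ask *which controller the optimal weights implement*. Bellman's principle does not answer this, because each action ignores its own cost while counting the cost of all later actions. The optimal weights therefore describe a consistent plan in the sense of Strotz (1955). Even the existence of stationary linear plans of this kind is delicate; see (Chen, Li & Wang, 2026) for non-exponential discounting. We show that, under an explicit condition, the plan is unique, is reached by value iteration from any start, and solves an $H_\infty$ problem at exactly the optimal level.

Existing learning methods for $H_\infty$ state feedback allow more general disturbances than ours, but they require more. Game-based $Q$-learning (Al-Tamimi, Lewis & Abu-Khalaf, 2007) works at a prescribed suboptimal level and trains a second actor for the disturbance. The policy optimization of Zhang, Hu & Başar (2019) also prescribes the level. Direct search (Guo & Hu, 2022; Wang & Tang, 2026) approaches the optimal level, given a stabilizing initial gain and evaluations of the $H_\infty$ norm or its subgradients.

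The equations closest to ours appear in the model-based work of Mannini & Rawlings. They single out the systems whose optimal level lies on the boundary of the concavity constraint of the game Riccati equation. They compute this level by a matrix inequality, or by a scalar optimization for each horizon (Mannini & Rawlings, 2026a). They also study a recursion with one multiplier per stage, and observe numerically a non-monotone approach to the $H_\infty$ solution (Mannini & Rawlings, 2026b). For one input, our recursion is the case of theirs with actuator disturbances and every multiplier on its constraint. We prove its global convergence; their question about optimized multipliers is not treated here.

Section 2 defines the optimal weights, and Section 3 describes the learning algorithm. Section 4 contains the lemmas, the main theorem and the proof that its threshold is sharp. Section 5 works out examples, and Section 6 discusses the scope of the results.

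## 2. Foundations of the ADHDP design

### 2.1. Basic definitions

Consider the plant and the utility

$$x(t+1)=A_0x(t)+B_0u(t),\qquad r(x,u)=x^TQx+u^TRu, \tag{2.1}$$

where $x\in\mathbb R^m$ and $u\in\mathbb R^n$. For a discount factor $0<\alpha\le1$, the cost function of (Sokolov et al., 2015) is

$$J(x(t),u(t))=\sum_{i=t}^\infty\alpha^{i-t}\,r(x(i+1),u(i+1)). \tag{2.2}$$

We put $A=\sqrt\alpha A_0$, $B=\sqrt\alpha B_0$ and $A_K=A-BK$. We write $|x|_M^2=x^TMx$ and use $\succeq$ for the order of symmetric matrices. A matrix or polynomial is *stable* if its eigenvalues or zeros lie in the open unit disc. The following assumption holds throughout.

**Assumption 1.** $Q\succ0$, $R\succ0$, $B$ has rank $n$, and $(A,B)$ is stabilizable.

For $n=1$, we compare the cost of an uncontrolled impulse with the control weight:

$$\nu=\frac1R\sum_{t=0}^\infty|A^tB|_Q^2\in(0,\infty]. \tag{2.3}$$

If $A$ is not stable, then $\nu=\infty$. Indeed, take a left eigenvector $v^*$ with eigenvalue of modulus at least one. Stabilizability gives $v^*B\ne0$, so $A^tB$ does not tend to zero.

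### 2.2. Critic, action and optimal weights

We use a quadratic critic $\hat J_W(x,u)=y^TWy$, where $y=(x^T,u^T)^T$ and $W$ is symmetric, and a linear action $u=-Kx$. For a transition from $(x,u)$ to $x'=A_0x+B_0u$, the critic error and the action objective of the design are

$$e_c=\alpha\hat J_W(x',-Kx')+r(x',-Kx')-\hat J_W(x,u),\qquad E_a=\tfrac12\hat J_W(x,u)^2 .$$

The next definition describes the optimal weights in the absence of approximation error.

**Definition 1.** A pair $(W,K)$ with $W\succeq0$ is *ideal* if $e_c=0$ for all $(x,u)$, and $u=-Kx$ minimizes $E_a$ for every $x$. We then call $K$ an ideal gain.

### 2.3. Disturbance attenuation

No disturbance is present during learning. To assess the learned controller, we add one at the actuator:

$$x(t+1)=A_0x(t)+B_0\big(u(t)+w(t)\big),\qquad x(0)=0. \tag{2.4}$$

A *causal controller* is any rule $u(t)=\mu_t(x(0),\dots,x(t))$. It may be nonlinear and time-varying.

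**Definition 2.** For a weight $\Gamma\succ0$, the level $\gamma_\Gamma(\mu)$ is the least $\gamma\ge0$ such that

$$\sum_{t\ge0}\alpha^tr(x(t),u(t))\le\gamma^2\sum_{t\ge0}\alpha^t|w(t)|_\Gamma^2$$

for every $w$ for which the sum on the right is finite. The level is infinite if there is no such $\gamma$. We write $\gamma(\mu)$ when $\Gamma=I$.

For $\alpha=1$ and a stabilizing linear controller, $\gamma(\mu)$ is the usual closed-loop $H_\infty$ norm. Multiplying all signals by $\alpha^{t/2}$ removes the discount and replaces $(A_0,B_0)$ by $(A,B)$. The proofs use these scaled signals.

## 3. Learning algorithm

### 3.1. Adaptation of the critic

Fix recorded transitions $(x_i,u_i,x_i')$ such that the matrices $y_iy_i^T$ span the symmetric matrices of order $m+n$. Start from any $W_0\succeq0$ and any $K_0$, stabilizing or not. As usual in value iteration, we freeze the later value in $e_c$ and fit the earlier one:

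$$W_{k+1}=\arg\min_W\sum_i\Big(\alpha\hat J_{W_k}(x_i',-K_kx_i')+r(x_i',-K_kx_i')-\hat J_W(x_i,u_i)\Big)^2. \tag{3.1}$$

The online rule of (Sokolov et al., 2015) instead takes gradient steps through the later value. Definition 1 does not depend on this choice, but our convergence statements concern (3.1).

Put $C=[A_0\ \ B_0]$ and

$$V(W,K)=Q+K^TRK+\alpha\begin{bmatrix}I\\-K\end{bmatrix}^TW\begin{bmatrix}I\\-K\end{bmatrix},\qquad P_k=V(W_k,K_k).$$

The target in (3.1) is $|Cy_i|_{P_k}^2$. Hence the fit is exact and unique, with $W_{k+1}=C^TP_kC$. By induction, $W_k\succeq0$ and $P_k\succeq Q$.

### 3.2. Adaptation of the action

The critic is nonnegative, so minimizing $E_a$ means minimizing $\hat J$. In terms of the blocks of the critic,

$$K_{k+1}=(W_{k+1})_{uu}^{-1}(W_{k+1})_{ux}. \tag{3.2}$$

Neither (3.1) nor (3.2) uses $A_0$ or $B_0$. For the analysis, associate with each $P\succ0$ the matrices

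$$H=B^TPB,\qquad\Lambda=H^{-1}B^TP,\qquad Z=P-\Lambda^T(H-R)\Lambda. \tag{3.3}$$

We write $H(P)$, $\Lambda(P)$, $Z(P)$ when needed, and $H_*$, $\Lambda_*$, $Z_*$ for their values at $P_*$. Then $K_{k+1}=\Lambda(P_k)A$ and $P_{k+1}=F(P_k)$, where, with $K=\Lambda A$,

$$F(P)=Q+K^TRK+A_K^TPA_K=Q+A^TZ(P)A. \tag{3.4}$$

Definition 1 says precisely that $W=C^TPC$ and $K=\Lambda(P)A$ for $P=V(W,K)$. Thus ideal pairs correspond one-to-one to positive definite fixed points of $F$, that is, to solutions of

$$P=Q+K^TRK+A_K^TPA_K,\qquad B^TPA_K=0,\qquad P\succ0. \tag{3.5}$$

By Lyapunov's theorem, $A_K$ is then stable, $K$ determines $P$, and the critic equals the cost (2.2) under the gain $K$.

## 4. Lyapunov analysis of the design

### 4.1. Basic tools

For positive definite matrices of order $d$, the log-determinant divergence is

$$D(X,Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)-d.$$

It is the sum of $\lambda-\log\lambda-1$ over the eigenvalues $\lambda$ of $Y^{-1}X$. Hence $Y\mapsto D(X,Y)$ has compact sublevel sets in the positive definite cone. Its only zero is a nondegenerate minimum at $Y=X$.

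For $S\succeq0$, let

$$F_S(P)=Q+A^T(P^{-1}+BSB^T)^{-1}A .$$

This map is increasing in $P$ and decreasing in $S$. We use the following classical fact (Lancaster & Rodman, 1995). *For a stabilizable pair and $Q,S\succ0$, the map $F_S$ has exactly one positive definite fixed point $\Pi(S)$, and it is the optimal LQR cost matrix for the control weight $S^{-1}$.*

It follows that $\Pi$ is decreasing, and hence locally bounded. It is also continuous: if $S_j\to S\succ0$, every limit point of $\Pi(S_j)\succeq Q$ is a fixed point of $F_S$. The LQR for (2.1) has cost matrix $P_{\rm lq}=\Pi(R^{-1})$.

### 4.2. Preliminaries

Five lemmas prepare the main theorem.

**Lemma 1.** *For $P\succ0$ we have $Z\succ0$ and*

$$B^TZB=R,\qquad\det Z=\frac{\det P\,\det R}{\det H},\qquad Z^{-1}=P^{-1}+B(R^{-1}-H^{-1})B^T .$$

*In particular, if $H\succeq R$, then $F(P)=F_S(P)$ with $S=R^{-1}-H^{-1}$.*

*Proof.* From (3.3),

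$$\Lambda B=I,\qquad PB=\Lambda^TH,\qquad P^{-1}\Lambda^T=BH^{-1},\qquad\Lambda P^{-1}\Lambda^T=H^{-1}. \tag{4.1}$$

Therefore $Z=\Lambda^TR\Lambda+(I-B\Lambda)^TP(I-B\Lambda)$, which is positive definite. Also $ZB=\Lambda^TR$, so $B^TZB=R$. Sylvester's determinant identity gives $\det Z=\det P\,\det\big(I-H^{-1}(H-R)\big)$. Finally,

$$ZP^{-1}=I-\Lambda^T(H-R)H^{-1}B^T=I-ZB(R^{-1}-H^{-1})B^T,$$

which yields the formula for $Z^{-1}$. ∎

The next identity replaces the monotonicity on which convergence proofs for value iteration usually rely.

**Lemma 2.** *Let $P_*,P\succ0$ and $E=\Lambda_*-\Lambda$. Then*

$$D(Z_*,Z)=D(P_*,P)-D(H_*,H)-\operatorname{tr}\big[(H_*-R)EP^{-1}E^T\big]. \tag{4.2}$$

*Thus $H_*\succeq R$ implies $D(Z_*,Z)\le D(P_*,P)$ for every $P\succ0$.*

*Proof.* Since $EB=0$, (4.1) gives $EP^{-1}\Lambda^T=0$. Hence

$$\Lambda_*P^{-1}\Lambda_*^T=H^{-1}+EP^{-1}E^T.$$

Let $T$ denote the last trace in (4.2). By Lemma 1,

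$$\begin{aligned}
\operatorname{tr}(Z^{-1}Z_*)&=\operatorname{tr}(P^{-1}Z_*)+\operatorname{tr}\big[(R^{-1}-H^{-1})R\big]\\
&=\operatorname{tr}(P^{-1}P_*)-\operatorname{tr}\big[(H_*-R)H^{-1}\big]-T+n-\operatorname{tr}(H^{-1}R)\\
&=\operatorname{tr}(P^{-1}P_*)-\operatorname{tr}(H^{-1}H_*)+n-T .
\end{aligned}$$

The same lemma gives

$$\log\det(Z^{-1}Z_*)=\log\det(P^{-1}P_*)-\log\det(H^{-1}H_*).$$

Subtracting proves (4.2). ∎

**Lemma 3.** *Let $X,Y\succ0$, and suppose that $Q+A^TXA\preceq cQ$ and $Q+A^TYA\preceq cQ$. Then*

$$D(Q+A^TXA,\;Q+A^TYA)\le(1-1/c)^2\,D(X,Y).$$

*Proof.* Put $\Delta=X-Y$, $Y_s=Y+s\Delta$ and $\theta=1-1/c$. Taylor's formula for $-\log\det Y_s$ gives

$$D(X,Y)=\int_0^1(1-s)\operatorname{tr}\big[(Y_s^{-1}\Delta)^2\big]\,ds .$$

The divergence of the images is given by the same integral with $Y_s^{-1}$ replaced by $AM_s^{-1}A^T$, where $M_s=Q+A^TY_sA$.

Since $M_s\preceq cQ$, we have $A^TY_sA=M_s-Q\preceq\theta M_s$. Hence $\|Y_s^{1/2}AM_s^{-1/2}\|^2\le\theta$, and the matrix $G=Y_s^{1/2}AM_s^{-1}A^TY_s^{1/2}$ satisfies $0\preceq G\preceq\theta I$. With $\Delta_s=Y_s^{-1/2}\Delta Y_s^{-1/2}$,

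$$\operatorname{tr}\big[(AM_s^{-1}A^T\Delta)^2\big]=\|G^{1/2}\Delta_sG^{1/2}\|_F^2\le\theta^2\|\Delta_s\|_F^2=\theta^2\operatorname{tr}\big[(Y_s^{-1}\Delta)^2\big].$$

Integration completes the proof. ∎

**Remark 1.** The quantity $D(P_*,P)$ is twice the relative entropy of two centered Gaussian laws with precision matrices $P$ and $P_*$. The map $Z$ resets the conditional precision along the range of $B$ from $H$ to $R$. Lemmas 2 and 3 are thus forms of the chain rule and of the data processing inequality. Contraction of the ordinary Riccati map in an invariant metric is due to Bougerol (1993).

**Lemma 4.** *(a) For $n=1$, a fixed point of $F$ with $H\ge R$ exists if and only if $\nu\ge1$.*

*(b) For any $n$, a fixed point with $H\succeq R$ exists if $B^TP_{\rm lq}B\succ R$.*

*Proof.* (a) Suppose $\nu>1$. The function $\psi(s)=s+1/H(\Pi(s))$ is continuous for $s>0$, and $\psi(1/R)>1/R$. For each $N$, the $N$-th iterate of $F_s$ satisfies

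$$\Pi(s)\succeq F_s^N(Q)\longrightarrow\sum_{t=0}^N(A^T)^tQA^t\qquad(s\to0).$$

Hence $\limsup_{s\to0}\psi(s)\le1/(\nu R)<1/R$, and $\psi(s)=1/R$ for some $s>0$. For this $s$ we have $H(\Pi(s))>R$, and $\Pi(s)$ is a fixed point of $F$ by Lemma 1.

Suppose $\nu\le1$. Then $A$ is stable, and $P^\circ=\sum_{t\ge0}(A^T)^tQA^t$ has $H(P^\circ)=\nu R$. If $\nu=1$, then $Z(P^\circ)=P^\circ$, so $P^\circ$ is the required fixed point. Conversely, a fixed point with $H\ge R$ has $Z\preceq P$, and so $P\preceq Q+A^TPA$. Iterating gives $P\preceq P^\circ$, whence $R\le H\le\nu R$. This excludes $\nu<1$.

(b) Let $S_0=R^{-1}-H(P_{\rm lq})^{-1}\succ0$. For $P\succeq P_{\rm lq}$,

$$S_0\preceq R^{-1}-H(P)^{-1}\preceq R^{-1},\qquad\text{so}\qquad F_{R^{-1}}(P)\preceq F(P)\preceq F_{S_0}(P).$$

Therefore $F$ maps the nonempty compact convex set $\{P_{\rm lq}\preceq P\preceq\Pi(S_0)\}$ into itself. Brouwer's theorem gives a fixed point there. ∎

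The last lemma is a completion of squares of the kind used in dynamic games (Başar & Bernhard, 1995).

**Lemma 5.** *Let $(P,K)$ solve (3.5). For arbitrary $x,u,w$, put $v=u+Kx$ and $x^+=Ax+B(u+w)$. Then*

$$r(x,u)-|w|_H^2+|x^+|_P^2-|x|_P^2=|v|_{H+R}^2+2v^T(Hw-RKx). \tag{4.3}$$

*Consequently, under $u=-Kx$ and $x(0)=0$, every square-summable disturbance satisfies*

$$\sum_{t\ge0}r(x(t),u(t))=\sum_{t\ge0}|w(t)|_H^2. \tag{4.4}$$

*Proof.* We have $x^+=A_Kx+B(v+w)$. By (3.5),

$$|x^+|_P^2=|x|_P^2-|x|_Q^2-|Kx|_R^2+|v+w|_H^2 .$$

Adding $r(x,u)=|x|_Q^2+|v-Kx|_R^2$ gives (4.3). For (4.4), sum (4.3) with $v=0$, and note that $x(t)\to0$ because $A_K$ is stable. ∎

### 4.3. Convergence and optimality

**Theorem 1 (Main Theorem).** *Suppose that some ideal pair $(W_*,K_*)$, with fixed point $P_*$, has $H_*\succeq R$. This holds in each of the following cases:*

- *$n=1$ and $\nu\ge1$, in particular whenever $n=1$ and $A$ is not stable;*
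- *$n$ is arbitrary and $B^TP_{\rm lq}B\succ R$.*

*Then the following statements are true.*

*(i) The ideal pair is unique. For every $W_0\succeq0$ and every $K_0$, the algorithm (3.1)–(3.2) satisfies*

$$\|W_k-W_*\|+\|K_k-K_*\|=O(\theta^k)\quad\text{for every }\theta>1-\frac1{c_*},\qquad c_*=\lambda_{\max}(Q^{-1}P_*).$$

*(ii) The controller $u=-K_*x$ has $\gamma_{H_*}=1$. Every causal controller that departs from it along some trajectory of (2.4) has $\gamma_{H_*}>1$.*

*In particular, for $n=1$ the ideal gain is the unique $H_\infty$-optimal causal controller, and*

$$\min_\mu\gamma(\mu)^2=H_*=\alpha\,(W_*)_{uu}.$$

*Proof.* The two sufficient conditions come from Lemma 4.

(i) Take the Lyapunov function $L(P)=D(P_*,P)$. Apply Lemma 3 with $X=Z_*$ and $Y=Z(P)$, and then Lemma 2. This gives

$$L(F(P))\le(1-1/c)^2L(P)\qquad\text{whenever }P_*\preceq cQ\text{ and }F(P)\preceq cQ. \tag{4.5}$$

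Such a $c$ exists for each $P$, so every sublevel set $\Omega_d=\{L\le d\}$ is invariant under $F$.

For $P\in\Omega_d$, each eigenvalue of $P^{-1}P_*$ satisfies $\lambda-\log\lambda-1\le d$, and hence $\lambda\ge e^{-1-d}$. Thus $P\preceq e^{1+d}c_*Q$ throughout $\Omega_d$, and (4.5) yields

$$L(F(P))\le\theta_d^2\,L(P)\quad\text{on }\Omega_d,\qquad\theta_d=1-\frac{e^{-1-d}}{c_*}<1. \tag{4.6}$$

Every positive definite orbit of $F$ therefore converges to $P_*$, which proves uniqueness.

Once convergence is known, (4.5) applies for large $k$ with any fixed $c>c_*$. Near $P_*$, the function $L(P)$ is comparable to $\|P-P_*\|^2$. Since $W_{k+1}$ and $K_{k+1}$ are smooth functions of $P_k$, the stated rate follows.

(ii) We omit the stars. The first claim is (4.4). Let $\mu$ be a causal controller with $\gamma_H(\mu)\le1$. Truncating a disturbance at time $N$ does not change the first $N$ utilities. Hence, for every sequence $w$ and every $N$,

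$$\Sigma_N:=\sum_{t<N}\big(r(x(t),u(t))-|w(t)|_H^2\big)\le0. \tag{4.7}$$

Suppose that $v(t)=u(t)+Kx(t)$ is nonzero somewhere along a trajectory, and let $t_0$ be the first such time. Keep the disturbance before $t_0$, and continue it recursively by

$$w(t_0)=H^{-1}RKx(t_0),\qquad w(t)=-H^{-1}Ru(t)\quad(t>t_0).$$

This is well defined, because $u(t)$ depends only on earlier disturbances. Let $\sigma(t)$ be the right side of (4.3). Then

$$\sigma(t)=0\ \ (t<t_0),\qquad\sigma(t_0)=|v(t_0)|_{H+R}^2>0,\qquad\sigma(t)=|v(t)|_{H-R}^2\ge0\ \ (t>t_0).$$

For $t>t_0$, the inequality $H\succeq R$ also gives

$$r(x,u)-|w|_H^2=|x|_Q^2+u^T(R-RH^{-1}R)u\ge|x|_Q^2 .$$

By (4.7), the series $\sum_t|x(t)|_Q^2$ converges, so $x(t)\to0$. Summing (4.3), we obtain

$$\Sigma_N\ge\sigma(t_0)-|x(N)|_P^2>0$$

for large $N$. This contradicts (4.7).

For $n=1$ we have $\gamma(\mu)^2=H\,\gamma_H(\mu)^2$ and $H=\alpha B_0^TPB_0=\alpha W_{uu}$, which gives the last statement. ∎

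In practice both components are trained with finitely many internal iterations. The same Lyapunov function shows that the weight errors are then uniformly ultimately bounded, with a bound proportional to the training error.

**Corollary 1.** *Under the hypothesis of Theorem 1, let each of the steps (3.1) and (3.2) be carried out with an additive error of norm at most $\varepsilon$, the critic remaining symmetric. For every bounded set of initial pairs with $W_0\succeq0$, there are $\varepsilon_0>0$, $b>0$ and $\theta\in(0,1)$ such that, for $\varepsilon\le\varepsilon_0$ and all $k$,*

$$\|W_k-W_*\|+\|K_k-K_*\|\le b\,(\theta^k+\varepsilon).$$

*Proof.* Keep the notation $P_k=V(W_k,K_k)$, and choose $d>0$ so that $\Omega_d$ contains all the matrices $P_0$. If $P_k\in\Omega_d$ and $\varepsilon$ is small, the block $(W_{k+1})_{uu}$ is uniformly positive definite. Hence, uniformly on $\Omega_d$,

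$$W_{k+1}=C^TP_kC+O(\varepsilon),\qquad K_{k+1}=\Lambda(P_k)A+O(\varepsilon),\qquad P_{k+1}=F(P_k)+O(\varepsilon).$$

In particular, $P_{k+1}\in\Omega_{d+1}$.

The function $\sqrt L$ is smooth away from $P_*$. Its gradient is bounded near $P_*$ because the minimum is nondegenerate, so it is Lipschitz on $\Omega_{d+1}$. By (4.6),

$$\sqrt{L(P_{k+1})}\le\theta_d\sqrt{L(P_k)}+b_1\varepsilon$$

for a constant $b_1$. If $b_1\varepsilon\le(1-\theta_d)\sqrt d$, then by induction the sequence stays in $\Omega_d$ and

$$\sqrt{L(P_k)}\le\theta_d^k\sqrt d+\frac{b_1\varepsilon}{1-\theta_d}.$$

It remains to note that $\|P-P_*\|=O\big(\sqrt{L(P)}\big)$ on $\Omega_d$. ∎

### 4.4. Sharpness of the threshold

We now study the ideal pairs without the condition $H\succeq R$. Let $n=1$, let $(A,B)$ be controllable, and scale the utility so that $R=1$. Write $f^\sharp(z)=f(1/z)$, and put

$$a(z)=\det(zI-A),\qquad N(z)=\operatorname{adj}(zI-A)B,\qquad q=(N^\sharp)^TQN .$$

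The closed-loop polynomial is $p(z)=\det(zI-A_K)=a(z)+KN(z)$. By pole placement, $K\mapsto p$ is a bijection onto the real monic polynomials of degree $m$.

**Lemma 6.** *In this setting, $K$ is ideal with $H=h$ if and only if $p$ is stable and*

$$q+|a-p|^2=h\,|p|^2\qquad\text{on }|z|=1. \tag{4.8}$$

*Proof.* Both conditions imply that $A_K$ is stable, so let $P$ solve the Lyapunov equation in (3.5). Put

$$G=N/p=(zI-A_K)^{-1}B=\sum_{t\ge0}A_K^tB\,z^{-t-1}.$$

On the circle, $(q+|a-p|^2)/|p|^2=G^*(Q+K^TK)G$. The $j$-th Fourier coefficient of this function is $B^TPA_K^{|j|}B$. The function is therefore constant exactly when $B^TPA_K\cdot A_K^jB=0$ for all $j\ge0$. Since $(A_K,B)$ is controllable, this means $B^TPA_K=0$. The constant is $B^TPB$. ∎

**Theorem 2.** *(i) Every controllable plant, with any number of inputs, has an ideal pair. Some stable single-input plants have none.*

*(ii) A controllable single-input plant has at most $2^m-1$ ideal pairs.*

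*(iii) For every $m\ge2$ and every $c\in(0,1)$, there are a controllable single-input plant and a utility with $\nu=c$ that have exactly $2^m-1$ ideal pairs. At least $2^{m-1}-1$ of the ideal gains are not $H_\infty$-optimal.*

*Proof.* (i) Choose $\tau\in(0,1]$ with $\tau(B^TQB)^{-1}\preceq\frac12R^{-1}$. By (4.1),

$$P^{-1}-BH^{-1}B^T=(I-B\Lambda)P^{-1}(I-B\Lambda)^T\succeq0 .$$

For $P\succeq Q$, Lemma 1 therefore gives

$$Z^{-1}\succeq\tau\big(P^{-1}-BH^{-1}B^T\big)+BR^{-1}B^T\succeq\tau\big(P^{-1}+B(2\tau R)^{-1}B^T\big).$$

Thus $F(P)$ is bounded above by the Riccati map of the pair $(A/\sqrt\tau,B)$ with control weight $2\tau R$. This pair is controllable, so that increasing map has a fixed point $\widetilde P\succeq Q$. Then $F$ preserves $\{Q\preceq P\preceq\widetilde P\}$, and Brouwer's theorem applies.

For the second claim, take

$$A=\begin{pmatrix}1/2&1\\0&3/4\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad Q=\begin{pmatrix}1/8&0\\0&1\end{pmatrix},\qquad R=1 .$$

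An ideal gain would be $K=\big(\frac12,\ 1+\frac34P_{12}/P_{11}\big)$, and the first column of $A_K$ would vanish. Then (3.5) gives $P_{11}=\frac38$ and $P_{12}=\frac12+P_{12}$, which is impossible.

(ii) If some ideal gain has $h\ge1$, it is the only one by Theorem 1. So assume $h<1$ for all of them. The relation $B^TPA_K=0$ shows that $p(0)=0$. Hence

$$f=(h-1)p=f_1z+\dots+f_mz^m,\qquad f_m=h-1\ne0,$$

and $f$ determines $p$. Multiplying (4.8) by $h-1$ gives

$$ff^\sharp=f_m(q+aa^\sharp)-af^\sharp-a^\sharp f .$$

The coefficients of $z^0,\dots,z^{m-1}$ form $m$ quadratic equations in $f_1,\dots,f_m$. Over $\mathbb C$, their quadratic parts vanish together only if $ff^\sharp=0$, that is, only if $f=0$. So the system has no solutions at infinity, and hence has finitely many solutions. Bézout's theorem bounds their number by $2^m$. One of them is $f=0$, which does not come from a gain.

(iii) Choose distinct $\lambda_1,\dots,\lambda_{m-1}\in(0,1)$ with

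$$\prod_i\lambda_i^2>\frac{4c}{(1+c)^2}. \tag{4.9}$$

Let $b(z)=\prod_i(z-\lambda_i)$ and $a(z)=zb(z)$. Take $(A,B)$ in controller form, so that $N(z)=(1,z,\dots,z^{m-1})^T$, and write $b=\beta^TN$. For small $\eta>0$, put $R=1$ and

$$Q=c_\eta(\beta\beta^T+\eta I),\qquad\text{so that}\qquad q=c_\eta(bb^\sharp+m\eta).$$

By Parseval's identity, $\nu$ is the mean of $q/|a|^2$ over the circle. Choose $c_\eta$ so that $\nu=c$. Then $c_\eta\to c$ as $\eta\to0$.

We look for solutions of (4.8) with $h=1/(1+s)$ and $s>0$. The substitution $g=(1+s)a-sp$ is a bijection of the real monic polynomials of degree $m$. On the circle,

$$|g|^2=(1+s)|a|^2-s|p|^2+s(1+s)|a-p|^2 .$$

Hence, for $sc_\eta<1$, equation (4.8) is equivalent to

$$gg^\sharp=(1+s)(aa^\sharp-sq)=(1+s)(1-sc_\eta)(bb^\sharp-\delta),\qquad\delta=\frac{sc_\eta m\eta}{1-sc_\eta}. \tag{4.10}$$

For small $\delta$, the zeros of $bb^\sharp-\delta$ are real and simple. They have the form $\lambda_i(\delta)^{\pm1}$, with $\lambda_i(\delta)$ continuous and $\lambda_i(0)=\lambda_i$. For each subset $\mathcal I\subseteq\{1,\dots,m-1\}$, let

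$$g_{\mathcal I}(z)=z\prod_{i\notin\mathcal I}\big(z-\lambda_i(\delta)\big)\prod_{i\in\mathcal I}\big(z-\lambda_i(\delta)^{-1}\big).$$

Comparing zeros, we have $bb^\sharp-\delta=\kappa_{\mathcal I}(\delta)\,g_{\mathcal I}g_{\mathcal I}^\sharp$. Here $\kappa_{\mathcal I}$ is continuous and $\kappa_{\mathcal I}(0)=\prod_{i\in\mathcal I}\lambda_i^2$. So $g_{\mathcal I}$ solves (4.10) exactly when

$$\varphi_{\mathcal I}(s):=(1+s)(1-sc_\eta)\,\kappa_{\mathcal I}(\delta)=1 .$$

In the limit $\eta=0$ we can choose $0<s_1<s_2<s_3<1/c$ as follows:

- at $s_2=(1-c)/(2c)$, every $\varphi_{\mathcal I}$ exceeds $1$, by (4.9);
- at $s_3$ close to $1/c$, every $\varphi_{\mathcal I}$ is below $1$;
- at $s_1$ close to $0$, every $\varphi_{\mathcal I}$ with $\mathcal I\ne\emptyset$ is below $1$.

As $\eta\to0$, we have $\delta\to0$ uniformly on $[s_1,s_3]$. For small $\eta>0$, the functions $\varphi_{\mathcal I}$ are therefore continuous on this interval and satisfy the same strict inequalities. Each $\mathcal I$ gives a root in $(s_2,s_3)$, and each nonempty $\mathcal I$ gives another in $(s_1,s_2)$. This yields $2^m-1$ distinct pairs $(s,g)$.

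The corresponding polynomials $p$ are distinct, since $p$ determines $h$ by (4.8), and then $s$ and $g$. On the circle, (4.8) with $h<1$ and $q>0$ gives $|a-p|<|p|$. Since $a$ is stable, so is $p$, by Rouché's theorem. Lemma 6 now provides $2^m-1$ ideal gains, and by (ii) there are no others.

By (4.4), each of these gains has $\gamma^2=h=1/(1+s)$. The $2^{m-1}-1$ gains with $s<s_2$ are thus strictly worse than those with $s>s_2$. ∎

### 4.5. Interpretation of the results

In (2.2) the current action moves the plant without being charged, which is exactly how an actuator disturbance behaves. The action step makes the future cost insensitive, to first order, to such an uncharged input. Disturbances at different times then cannot reinforce each other, and the closed loop has the same gain at every frequency, as (4.4) shows. This equalizing property is a classical feature of minimax designs (Kwakernaak, 1985). Theorem 2(iii) shows that it does not by itself imply optimality.

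An ideal gain coincides with the LQR gain only if both are zero. Indeed, equal gains have equal cost matrices, and then $HK=B^TPA=(H+R)K$.

The two costs can nevertheless be close. For $n=1$ and $H_*>R$, Lemma 1 shows that $P_*$ is the optimal LQR cost matrix for the larger control weight $RH_*/(H_*-R)$. Therefore

$$P_{\rm lq}\preceq P_*\preceq\frac{H_*}{H_*-R}\,P_{\rm lq}.$$

When control is cheap, the undisturbed cost barely distinguishes the two controllers.

## 5. Examples

### 5.1. Linear problem

Sokolov et al. (2015) use $x(t+1)=1.25x(t)+u(t)$ with $r=0.04x^2+0.01u^2$ and $\alpha=0.9$. Here $A>1$, so Theorem 1 applies, and (3.5) gives the deadbeat gain $K_*=1.25$. A gain with $A_K$ stable has level

$$\gamma=\frac{\sqrt{\alpha(Q+RK^2)}}{1-\sqrt\alpha\,|1.25-K|}.$$

| Controller | Gain | Undisturbed cost from $x(0)=1$ | Level $\gamma$ |
|---|---|---|---|
| Ideal ADHDP | 1.250 | 0.0556 | 0.224 |
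| LQR | 1.033 | 0.0529 | 0.269 |

The undisturbed costs differ by about 5%, which is compatible with the closeness reported there. The level of the LQR is about 20% above the optimum attained by ADHDP.

### 5.2. Double integrator

Let $\alpha=1$, $Q=I$, $R=1$, and

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

Substitution in (3.5) verifies that

$$K_*=\left(\tfrac12,\ \tfrac32\right),\qquad P_*=\begin{pmatrix}3&5/2\\5/2&5\end{pmatrix}.$$

The optimal $H_\infty$ level is therefore $\sqrt5$. From $W_0=0$ and $K_0=0$, the values $H(P_k)$ are

$$1,\quad3,\quad4.444,\quad4.951,\quad5.013,\quad5.007,\quad5.002,\ \dots$$

They overshoot the limit although $P_0\preceq P_*$. Thus $F$ does not preserve the matrix order.

## 6. Discussion and Conclusions

We have identified the optimal weights of the ADHDP design with cost (2.2) in the linear-quadratic case.

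- For single-input plants with $\nu\ge1$, these weights implement the unique $H_\infty$-optimal controller against actuator disturbances. The optimal level can be read from one weight of the critic.
- Value iteration reaches them geometrically from any nonnegative quadratic critic and any gain. Small training errors cause proportionally small ultimate errors.
- For every value $\nu<1$, uniqueness and optimality can both fail. The largest possible number of ideal pairs of a controllable single-input plant is exactly $2^m-1$.

These results concern quadratic critics and linear actions, and they do not establish convergence of online gradient training of multilayer networks. With several inputs, the disturbance weight $H_*$ is selected by the design, and our condition on $P_{\rm lq}$ is only sufficient. An exact multi-input threshold and an extension to nonlinear plants remain open.
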